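\documentclass[twoside]{IEEEtran}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\abs}[1]{{\lvert #1 \rvert}}
\newcommand{\norm}[1]{{\lVert #1 \rVert}}
\newcommand{\ip}[2]{{\langle #1, #2 \rangle}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
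\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Amb}{Amb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Converse to the Subgaussian Comparison Theorem, and Ambiguities in Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval from subgaussian measurements can be ambiguous: under Bernoulli measurements, all $n$ coordinate vectors produce the same data. Krahmer and Liu showed that excluding such peaky signals restores uniqueness when the measurement vectors have independent entries. This leaves open how far a subgaussian vector with dependent entries can depart from Gaussian behavior.

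This paper shows that the Bernoulli example is extremal, by proving a converse to Talagrand's comparison theorem. If $\ba\in\RR^n$ is isotropic and $K$-subgaussian, then the Gaussian width of every bounded set $T$ is at most $CK^4\sqrt{\log n}\,\EE\sup_{\bt\in T}\ip{\ba}{\bt}$. The order $\sqrt{\log n}$ is optimal. For sums in a normed space, it can be replaced by the worst ratio between Gaussian and Bernoulli sums in that space. In particular, subgaussian orthonormal systems are equivalent to the Gaussian system in every Banach space of finite cotype.

As a consequence, for fixed $K$ and fixed accuracy, $O(n)$ isotropic $K$-subgaussian phaseless measurements with sufficiently small noise determine every real signal up to a list of polynomial length, with high probability. This needs no independence of the entries, no small-ball condition, and no restriction on the signal.
\end{abstract}

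\begin{IEEEkeywords}
Phase retrieval, subgaussian measurements, Gaussian width, comparison theorems, cotype, stochastic localization
\end{IEEEkeywords}

\section{Introduction}

\subsection{How Ambiguous Can Phase Retrieval Be?}

In real phase retrieval, one observes
\begin{equation}\label{eqn-one}
y_i=\ip{\ba_i}{\bx}^2+w_i \quad (i=1,\ldots,m),
\end{equation}
with known vectors $\ba_i\in\RR^n$ and unknown noise $w_i$, and one wants to determine $\bx\in\RR^n$ up to sign. When the $\ba_i$ are independent Gaussian vectors, $m=O(n)$ measurements suffice for all signals \cite{CL}. Eldar and Mendelson \cite{EM} proved stable uniqueness for every isotropic subgaussian distribution that satisfies a small-ball condition.

Without that condition, uniqueness may fail. If $\ba$ is uniform on $\{1,-1\}^n$, then the coordinate vectors satisfy
\begin{equation}\label{eqn-bernoulli}
\abs{\ip{\ba}{\be_1}}=\cdots=\abs{\ip{\ba}{\be_n}}=1.
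\end{equation}
Krahmer and Liu \cite{KL} showed that, for independent subgaussian entries, such peaky signals are the only difficulty. Every signal that is $\mu$-flat, meaning $\norm{\bx}_\infty\le\mu\norm{\bx}_2$ for a suitable constant $\mu$, can be recovered. Later work treats complex measurements \cite{KS}, nonconvex methods \cite{McRae}, and stability for spans of general independent variables \cite{ADRT}. In each of these, independent entries supply the coordinate system in which the ambiguities are described.

A general subgaussian vector has no preferred coordinates, and even flat signals can be ambiguous (Remark~\ref{rem-blocks}). So the natural question concerns the extent of the ambiguity. Can dependence among the entries produce something much worse than (\ref{eqn-bernoulli}), such as superpolynomially many well-separated signals with the same data? And must a large ambiguity come from peaky vectors in some coordinates?

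\subsection{Comparing Subgaussian and Gaussian Measurements}\label{sec-earlier}

These questions lead to a basic problem about subgaussian vectors. For a bounded set $T\subset\RR^n$, write
\[
h_T(\bv)=\sup_{\bt\in T}\ip{\bv}{\bt},\qquad \ell(T)=\EE h_T(\bg),
\]
where $\bg$ is a standard Gaussian vector. Talagrand's comparison theorem \cite{Tal87,LT} states that every $K$-subgaussian vector $\ba$ obeys
\begin{equation}\label{eqn-talagrand}
\EE h_T(\ba)\le CK\,\ell(T).
\end{equation}
This inequality underlies many recovery guarantees for subgaussian measurements. Ambiguities are governed by the opposite inequality. If $T$ consists of unit vectors that an isotropic $\ba$ cannot tell apart, then $\EE h_T(\ba)\le1$, and we want to conclude that the Gaussian width $\ell(T)$ is small. By (\ref{eqn-bernoulli}), any such converse must lose a factor of order $\sqrt{\log n}$.

For independent entries the converse is classical. Symmetrization and contraction reduce it to the Bernoulli case. There the loss is $O(\sqrt{\log n})$, and Maurey and Pisier showed that it stays bounded in a Banach space exactly when the space has finite cotype \cite{MP,LT}. Pisier's theory of Sidon sets gives the same reduction for subgaussian sets of characters (see \cite{Pis16}).

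Less is known for general subgaussian orthonormal systems. Bourgain and Lewko \cite{BL} proved a converse for uniformly bounded systems in the extreme regime, where the Bernoulli average is comparable to the sum of the norms of its terms; see also Pisier \cite{Pis17}. The best general bound that we know of comes from applying (\ref{eqn-talagrand}) in the dual space. It loses the $K$-convexity constant of the norm. That constant is $O(\log n)$, and it stays bounded only in spaces of nontrivial type \cite{Pis89}, a strictly smaller class than the spaces of finite cotype.

For log-concave vectors, Gaussian comparisons with logarithmic losses are known in both directions \cite{EL,BK,Harge}. A main tool there is Eldan's stochastic localization \cite{Eldan}. One observes $\ba$ through Gaussian noise, and shows that its conditional covariance stays close to the identity for an inverse polylogarithmic time. For subgaussian vectors this is false. For instance, one coordinate may determine the variance of all the others, and it is then revealed after a time of order $n^{-1/2}$.

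\subsection{Our Results}

We assume only that $\ba$ is isotropic and $K$-subgaussian, and we prove three main results.

First, we show that
\begin{equation}\label{eqn-converse}
\ell(T)\le CK^4\sqrt{\log n}\;\EE h_T(\ba)
\end{equation}
for every bounded set $T$. The dependence on $n$ is optimal. In fact, for fixed $K$, a normalized sum of $O(\log n)$ independent copies of $\ba$ reproduces the Gaussian width of every set up to constant factors.

Second, we identify the source of the loss. In each normed space, the worst loss over all such $\ba$ is at most $CK^4$ times the worst loss for Bernoulli vectors. This extends the theorem of Maurey and Pisier to arbitrary subgaussian orthonormal systems. In geometric terms, a symmetric set $T$ can suffer a large loss only if some linear image of $T$ lies in the $\ell_1$ unit ball and has a peak at each of many coordinates.

Third, we return to phase retrieval. For fixed $K$, the set of signals indistinguishable from a given unit vector has Gaussian width $O(\sqrt{\log n})$, as in (\ref{eqn-bernoulli}). For fixed $K$ and $\eps$, with high probability, $O(n)$ measurements with sufficiently small noise determine every signal, to relative accuracy $\eps$, up to a list of $n^{O(K^8/\eps^2)}$ candidates. These statements concern the information in the data, and make no claim about running time.

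The main new tool is a coupling of $\ba$ with a Gaussian vector, under which an integration by parts formula holds with a kernel bounded in operator norm (Lemma~\ref{lem-coupling}). Its bounds do not depend on the dimension.

\subsection{Outline of the Paper, and Notation}

Section~\ref{sec-prelim} fixes definitions. Section~\ref{sec-comparison} states the comparison theorems, and Section~\ref{sec-pr} derives their consequences for phase retrieval. The comparison theorems are proved in Sections~\ref{sec-outline} through \ref{sec-rare}. Section~\ref{sec-discuss} lists some open questions.

Vectors and matrices are set in boldface. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_F$ is the Frobenius norm, and $\ip{\bA}{\bB}=\Tr(\bA^T\bB)$. For symmetric $\bR$, the matrix $\One[\bR>t]$ is the spectral projection onto the eigenvalues larger than $t$. The $g_i$ are independent standard Gaussians and the $\eps_i$ are independent uniform signs. The letters $C,c$ denote positive universal constants, which may change from line to line. Sets $T$ are nonempty, normed spaces are real, and $n\ge2$.

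\section{Preliminaries}\label{sec-prelim}

\begin{definition}
A random vector $\ba\in\RR^n$ is \emph{isotropic} if $\EE\ba\ba^T=\bI$. It is \emph{$K$-subgaussian} if
\begin{equation}\label{eqn-subg}
\EE e^{\ip{\btheta}{\ba}}\le e^{K^2\norm{\btheta}_2^2/2}\quad\text{for all }\btheta\in\RR^n.
\end{equation}
\end{definition}

These conditions imply $\EE\ba=0$ and $K\ge1$. For centered vectors, (\ref{eqn-subg}) is equivalent, up to a universal factor in $K$, to the tail condition used in \cite{KL}. Centering costs nothing in phase retrieval, because multiplying $\ba$ by an independent random sign does not change the data.

Besides (\ref{eqn-talagrand}), we use the following known results.

\emph{Sudakov's inequality} \cite{LT}: if the points of a finite set $U$ are at mutual distance at least $\eps$, then $\ell(U)\ge c\eps\sqrt{\log\abs{U}}$.

\emph{Uniform deviations} \cite[Theorem 2.8]{EM}: for each $K$ and $\eta>0$ there is a constant $\kappa_0$ with the following property. If $\ba_1,\ldots,\ba_m$ are independent copies of an isotropic $K$-subgaussian $\ba$, and $m\ge\kappa_0n$, then with probability at least $1-2e^{-n}$, all $\bu,\bv\in\RR^n$ satisfy
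\begin{multline}\label{eqn-uniform}
\Bigl|\frac1m\sum_{i=1}^m\abs{\ip{\ba_i}{\bu}\ip{\ba_i}{\bv}}-\EE\abs{\ip{\ba}{\bu}\ip{\ba}{\bv}}\Bigr|\\
\le\eta\norm{\bu}_2\norm{\bv}_2.
\end{multline}

\emph{The Maurey--Pisier theorem} \cite{MP,LT}: for a normed space $E$, let $\beta(E)$ be the least constant such that
\[
\EE\Bigl\|\sum_jg_j\bv_j\Bigr\|\le\beta(E)\,\EE\Bigl\|\sum_j\eps_j\bv_j\Bigr\|
\]
for all finite families $\bv_j\in E$. A Banach space $E$ has $\beta(E)<\infty$ if and only if it has finite cotype. This means that, for some finite $q$ and $C_q$, all finite families satisfy $(\sum_j\norm{\bv_j}^q)^{1/q}\le C_q\EE\norm{\sum_j\eps_j\bv_j}$.

\section{The Comparison Theorems}\label{sec-comparison}

\subsection{Arbitrary Sets}

\begin{theorem}\label{thm-sets}
Let $\ba\in\RR^n$ be isotropic and $K$-subgaussian, and let $T\subset\RR^n$ be bounded. Then:
\begin{itemize}
\item[(a)] $\ell(T)\le CK^4\sqrt{\log n}\;\EE h_T(\ba)$.
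\item[(b)] If $\bs_k=k^{-1/2}(\ba_1+\cdots+\ba_k)$ is a normalized sum of $k\ge CK^6\log n$ independent copies of $\ba$, then
\[
\frac cK\,\ell(T)\le\EE h_T(\bs_k)\le CK\,\ell(T).
\]
\end{itemize}
\end{theorem}

Both parts are optimal in $n$. For Bernoulli $\ba$ and $T=\{\pm\be_1,\ldots,\pm\be_n\}$, we have $h_T(\ba)=1$ and $h_T(\bs_k)\le\sqrt k$, while $\ell(T)\ge c\sqrt{\log n}$.

\begin{remark}
Subexponential tails would not suffice. Let $n=d^2$, and let $\ba$ be the $d\times d$ matrix $(\eps_i\eps_j')$ formed from two independent sign vectors. It is isotropic, with uniformly subexponential marginals. Its nuclear norm is $d$, while that of a Gaussian matrix is of order $d^{3/2}$. So the loss is of order $n^{1/4}$.
\end{remark}

\subsection{Bounds That Do Not Involve the Dimension}

\begin{theorem}\label{thm-norms}
Let $\ba=(a_1,\ldots,a_n)$ be isotropic and $K$-subgaussian. For every normed space $E$ with $\beta(E)<\infty$ and all $\bv_1,\ldots,\bv_n\in E$,
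\[
\EE\Bigl\|\sum_jg_j\bv_j\Bigr\|\le CK^4\beta(E)\,\EE\Bigl\|\sum_ja_j\bv_j\Bigr\|.
\]
\end{theorem}

Bernoulli vectors are isotropic and $1$-subgaussian, so the factor $\beta(E)$ is optimal in each individual space. Together with (\ref{eqn-talagrand}) and the Maurey--Pisier theorem, this gives a characterization.

\begin{corollary}
Fix $K\ge1$. A Banach space $E$ has finite cotype if and only if there is a constant $A$ such that
\[
\frac1A\EE\Bigl\|\sum_jg_j\bv_j\Bigr\|\le\EE\Bigl\|\sum_ja_j\bv_j\Bigr\|\le A\EE\Bigl\|\sum_jg_j\bv_j\Bigr\|
\]
for all $n$, all isotropic $K$-subgaussian $\ba\in\RR^n$, and all $\bv_1,\ldots,\bv_n\in E$.
\end{corollary}

The next statement expresses the same phenomenon in terms of peaky vectors.

\begin{theorem}\label{thm-peaks}
Let $\ba\in\RR^n$ be isotropic and $K$-subgaussian. Let $T=-T\ne\{0\}$ be compact, and put $r=\ell(T)/\EE h_T(\ba)$. Then there is a linear map $\bL:\RR^n\to\RR^N$, with $N\ge c\exp(cr^2/K^8)$, such that:
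\begin{itemize}
\item[(a)] $\norm{\bL\bt}_1\le1$ for every $\bt\in T$;
\item[(b)] for each $i\le N$, some $\bt\in T$ has $(\bL\bt)_i\ge1/32$.
\end{itemize}
\end{theorem}

\section{Ambiguities of Subgaussian Measurements}\label{sec-pr}

\subsection{The Noise-Free Case}

The signals that no number of measurements can separate from $\bx$ form the set
\[
\Amb(\bx)=\{\bz:\ \abs{\ip{\ba}{\bz}}=\abs{\ip{\ba}{\bx}}\text{ almost surely}\}.
\]

\begin{theorem}\label{thm-amb}
Let $\ba\in\RR^n$ be isotropic and $K$-subgaussian, and let $\bx$ be any unit vector. Then
\[
\ell(\Amb(\bx))\le CK^4\sqrt{\log n}.
\]
Moreover, $T=\Amb(\bx)$ has a linear image with properties (a) and (b) of Theorem~\ref{thm-peaks}, in dimension $N\ge c\exp(c\,\ell(T)^2/K^8)$.
\end{theorem}

\begin{proof}
The set $T$ is closed and symmetric, and by isotropy it lies in the unit sphere. Using a countable dense subset, we get $h_T(\ba)=\abs{\ip{\ba}{\bx}}$ almost surely. Thus $\EE h_T(\ba)\le1$. Now apply Theorems~\ref{thm-sets}(a) and \ref{thm-peaks}.
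\end{proof}

\subsection{Finitely Many Noisy Measurements}

\begin{theorem}\label{thm-list}
For every $K\ge1$ and $0<\eps<1$, there exist $\eta>0$ and $\kappa_0$ such that the following holds. Let $\ba_1,\ldots,\ba_m$ be independent copies of an isotropic $K$-subgaussian vector in $\RR^n$, with $m\ge\kappa_0n$.

With probability at least $1-2e^{-n}$, for every $\bx\ne0$ and all data (\ref{eqn-one}) with $\norm{\bw}_1\le\eta m\norm{\bx}_2^2$, the set
\begin{equation}\label{eqn-fit}
\Bigl\{\bz:\ \frac1m\sum_{i=1}^m\abs{\ip{\ba_i}{\bz}^2-y_i}\le\eta\norm{\bx}_2^2\Bigr\}
\end{equation}
can be covered by $n^{CK^8/\eps^2}$ Euclidean balls of radius $\eps\norm{\bx}_2$.
\end{theorem}

\begin{proof}
Let $\lambda=C_0K^2/\eps^2$ for a large universal $C_0\ge1$, and set
\[
\eta=e^{-4\lambda^2K^2}/(10\lambda^2).
\]
We work on the event (\ref{eqn-uniform}), and scale so that $\norm{\bx}_2=1$. Put $D(\bz)=\EE\abs{\ip{\ba}{\bz}^2-\ip{\ba}{\bx}^2}$. Isotropy gives $\norm{\bz}_2^2\le1+D(\bz)$. If $\bz$ lies in (\ref{eqn-fit}), then (\ref{eqn-uniform}) with $\bu=\bz-\bx$ and $\bv=\bz+\bx$ yields
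\[
D(\bz)\le2\eta+\eta(\norm{\bz}_2^2+1)\le4\eta+\eta D(\bz).
\]
So it suffices to cover the deterministic set $Z=\{\bz:D(\bz)\le5\eta\}$, on which $\norm{\bz}_2^2\le2$.

For $\bz\in Z$, define the excess $e_\bz(\ba)=(\abs{\ip{\ba}{\bz}}-\abs{\ip{\ba}{\bx}})_+$. Then $\EE e_\bz^2\le D(\bz)\le5\eta$. By the Cauchy--Schwarz inequality and (\ref{eqn-subg}),
\begin{align*}
\EE e^{\lambda e_\bz}&\le1+\lambda\EE\bigl[e_\bz e^{\lambda\abs{\ip{\ba}{\bz}}}\bigr]\\
&\le1+\lambda\sqrt{10\eta}\,e^{2\lambda^2K^2}=2.
\end{align*}

Let $k=\lceil CK^6\log n\rceil$ be as in Theorem~\ref{thm-sets}(b), and form $\bs_k$ from fresh copies $\ba_1',\ldots,\ba_k'$ of $\ba$. Suppose that $Z$ contains an $\eps$-separated set $U$ of size $\lceil e^{\lambda k}\rceil$. The exponential moment bound gives
\[
\EE\max_{\bz\in U}\sum_{i=1}^ke_\bz(\ba_i')\le\frac{\log\abs U+k\log2}{\lambda}\le3k.
\]
Since $\ip{\ba_i'}{\bz}\le\abs{\ip{\ba_i'}{\bx}}+e_\bz(\ba_i')$, we get $\EE h_U(\bs_k)\le4\sqrt k$. On the other hand, Theorem~\ref{thm-sets}(b) and Sudakov's inequality give
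\[
\EE h_U(\bs_k)\ge\frac{c\eps}K\sqrt{\lambda k}=c\sqrt{C_0k}.
\]
For large $C_0$ this is a contradiction. Hence a maximal $\eps$-separated subset of $Z$ has at most $e^{\lambda k}\le n^{CK^8/\eps^2}$ points, and it provides the cover.
\end{proof}

\begin{remark}\label{rem-blocks}
The exponent has to grow with $K$. Split the coordinates into $d$ equal blocks. Let $\ba$ be $\sqrt d$ times a Bernoulli vector on one uniformly chosen block, and zero elsewhere. This vector is isotropic and $K$-subgaussian with $K=\sqrt d$. For every signal, flat or not, the sign of each block is lost. Also, all $(2n/d)^d$ signals with a single entry $\pm d^{-1/2}$ in each block give the same data. For large $n$, this set has Gaussian width of order $K\sqrt{\log n}$, and covering it takes $n^{\Omega(K^2)}$ balls of radius $1/4$.
\end{remark}

\section{Proof Outline}\label{sec-outline}

We now turn to the theorems of Section~\ref{sec-comparison}. For a Gaussian vector, integration by parts gives $\EE\ip{\bg}{\nabla f(\bg)}=\EE\Tr\nabla^2f(\bg)$. We first find a similar formula with $\ba$ in place of the first $\bg$, and with a random matrix in place of the identity. We then average independent copies, so that this matrix can be replaced by its mean. The number of copies needed determines the loss.

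\subsection{A coupling with a bounded kernel}

Call $f:\RR^n\to\RR$ a \emph{test function} if it is smooth and each of its derivatives of order at least one is bounded.

\begin{lemma}\label{lem-coupling}
Let $\ba\in\RR^n$ be isotropic and $K$-subgaussian. Then $\ba$ can be coupled with a standard Gaussian vector $\bg$ and a symmetric random matrix $\bG$, so that
\begin{equation}\label{eqn-stein}
\EE\ip{\ba}{\nabla f(\bg)}=\EE\ip{\bG}{\nabla^2f(\bg)}
\end{equation}
for every test function $f$, and
\[
\norm{\bG}\le55K^2\ \text{ almost surely},\qquad\EE\bG\succeq\frac1{10K}\bI.
\]
\end{lemma}

The proof is given in Section~\ref{sec-coupling}. It uses stochastic localization \cite{Eldan}. Identities like (\ref{eqn-stein}) are familiar from Stein's method \cite{NP}, and averaging martingale representations over independent copies appears in the central limit theorems of \cite{EMZ}. What is new here is the almost sure bound on $\norm{\bG}$. To obtain it, we reveal the coordinates in blocks of increasing size, and we discard the directions in which the conditional covariance behaves badly.

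\subsection{Rarely occupied subspaces}

Fix a bounded set $T$. For $\bR\succeq0$, put $\Phi(\bR)=\EE h_T(\bR^{1/2}\bg)$, so that $\Phi(\bI)=\ell(T)$. The function $h_T$ is sublinear, and covariances of independent Gaussian vectors add. Hence $\Phi$ is nonnegative and monotone in the semidefinite order, and
\begin{equation}\label{eqn-Phi}
\Phi(\bR+\bR')\le\Phi(\bR)+\Phi(\bR'),\quad\Phi(t\bR)=\sqrt t\,\Phi(\bR).
\end{equation}
Define
\[
\omega(\delta)=\sup\{\EE\Phi(\bP):\ \EE\bP\preceq\delta\bI\},
\]
where $\bP$ ranges over random orthogonal projections. We call an integer $M\ge2$ \emph{admissible} for $T$ if
\[
\omega(M^{-2j})\le6\cdot2^{-j}\ell(T)\quad\text{for all integers }j\ge1.
\]

If $T=-T\ne\{0\}$, then $h_T$ is a nonzero seminorm. In this case, let $M(T)$ be the least positive integer $M$ such that
\begin{equation}\label{eqn-doubling}
\EE h_T\Bigl(\sum_{i=1}^M\eps_i\bu_i\Bigr)\ge\frac2M\sum_{i=1}^Mh_T(\bu_i)
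\end{equation}
for all $\bu_1,\ldots,\bu_M\in\RR^n$. Clearly $M(T)\ge2$. It is finite, because $h_T$ is equivalent to a Euclidean seminorm, for which (\ref{eqn-doubling}) holds with $c\sqrt M$ in place of $2$.

\begin{lemma}\label{lem-admissible}
The number $n$ is admissible for every bounded $T\subset\RR^n$. If $T=-T\ne\{0\}$, then $M(T)$ is admissible as well.
\end{lemma}

The second claim is a matrix version of the step in the Maurey--Pisier argument which shows that a sparse random subsum is small (see \cite[Section 9.2]{LT}). When $M(T)$ is large, one finds peaks, by the following standard argument of the kind used in \cite{AM,Tal95}.

\begin{lemma}\label{lem-peaks}
Let $T=-T\ne\{0\}$ be bounded. There are $N_0\ge M(T)/6$ vectors $\bu_i$ with
\[
h_T(\bu_i)\ge\frac14,\qquad\EE h_T\Bigl(\sum_{i=1}^{N_0}\eps_i\bu_i\Bigr)\le1.
\]
Moreover, some set $S$ of at least $\sqrt{N_0}/8$ indices satisfies $\sum_{i\in S}\abs{\ip{\bu_i}{\bt}}\le8$ for all $\bt\in T$.
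\end{lemma}

Both lemmas are proved in Section~\ref{sec-rare}.

\subsection{Combining the pieces}

\begin{prop}\label{prop-main}
Let $\ba$ be isotropic and $K$-subgaussian, and let $M$ be admissible for a bounded set $T$. If $k\ge CK^6\log M$, then $\EE h_T(\bs_k)\ge\ell(T)/(30K)$. Consequently,
\begin{equation}\label{eqn-main}
\ell(T)\le CK^4\sqrt{\log M}\;\EE h_T(\ba).
\end{equation}
\end{prop}

\begin{proof}
Take independent copies $(\ba_i,\bg_i,\bG_i)$ of the coupling in Lemma~\ref{lem-coupling}, and put
\[
\bar\bg=\frac1{\sqrt k}\sum_{i=1}^k\bg_i,\qquad\bar\bG=\frac1k\sum_{i=1}^k\bG_i.
\]
Then $\bar\bg$ is standard Gaussian. Applying (\ref{eqn-stein}) to one copy at a time, conditionally on the others, gives
\begin{equation}\label{eqn-stein-k}
\EE\ip{\bs_k}{\nabla f(\bar\bg)}=\EE\ip{\bar\bG}{\nabla^2f(\bar\bg)}.
\end{equation}

Write $h=h_T$, let $\bg'$ be a further independent standard Gaussian vector, and take $f(\bu)=\EE h(\bu+\bg')$. Since $h$ is convex and Lipschitz, $f$ is a convex test function. Wherever $h$ is differentiable, $\ip{\nabla h(\bu)}{\bv}\le h(\bv)$ for all $\bv$, with equality for $\bv=\bu$. So the left side of (\ref{eqn-stein-k}) is at most $\EE h(\bs_k)$. Also, Gaussian integration by parts shows that every symmetric $\bB$ satisfies
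\begin{equation}\label{eqn-hess}
\ip{\bB}{\nabla^2f(\bu)}=\EE\ip{\nabla h(\bu+\bg')}{\bB\bg'}\le\Phi(\bB^2).
\end{equation}
Using the identity in (\ref{eqn-hess}) with $\bB=\bI$, and the symmetry between $\bar\bg$ and $\bg'$, we find
\[
\EE\Tr\nabla^2f(\bar\bg)=\tfrac12\EE h(\bar\bg+\bg')=\ell(T)/\sqrt2.
\]

Let $\bY_i=(\EE\bG-\bG_i)/(110K^2)$ and $\bV=\sum_i\bY_i$, so that $\bar\bG=\EE\bG-110K^2\bV/k$. We have $\nabla^2f\succeq0$. The bound (\ref{eqn-hess}) holds for every $\bu$, so the dependence between $\bV$ and $\bar\bg$ does not matter. Hence (\ref{eqn-stein-k}) implies
\begin{equation}\label{eqn-split}
\EE h(\bs_k)\ge\frac{\ell(T)}{15K}-\frac{110K^2}{\sqrt k}\EE\Phi(\bV^2/k).
\end{equation}

The $\bY_i$ are independent and centered, with $\norm{\bY_i}\le1$. By Lemma~\ref{lem-bennett} in the Appendix, $\EE e^{\pm\lambda\bV}\preceq e^{k\lambda^2}\bI$ for $0\le\lambda\le1$. Taking $\lambda=u/(2\sqrt k)$, we obtain
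\[
\EE\One[\bV^2/k>u^2]\preceq2e^{-u^2/4}\bI
\]
for $0\le u\le2\sqrt k$. For larger $u$ the left side vanishes. So the projections $\bP_j=\One[\bV^2/k>16j\log M]$ satisfy $\EE\bP_j\preceq2M^{-4j}\bI\preceq M^{-2j}\bI$ for $j\ge1$. Moreover,
\[
\bV^2/k\preceq16(\log M)\Bigl(\bI+\sum_{j\ge1}\bP_j\Bigr).
\]
By (\ref{eqn-Phi}) and admissibility,
\[
\EE\Phi(\bV^2/k)\le28\sqrt{\log M}\,\ell(T).
\]
Substituting this into (\ref{eqn-split}) proves the first claim. Finally, subadditivity gives $\EE h(\bs_k)\le\sqrt k\,\EE h(\ba)$, and (\ref{eqn-main}) follows with $k=\lceil CK^6\log M\rceil$.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm-sets}}
Use Proposition~\ref{prop-main} with $M=n$. The upper bound in (b) is (\ref{eqn-talagrand}), since $\bs_k$ is $K$-subgaussian. \qed

\paragraph*{Proof of Theorem~\ref{thm-norms}}
We may assume that some $\bv_j$ is nonzero. The seminorm $\bu\mapsto\norm{\sum_ju_j\bv_j}$ equals $h_T$ for a compact symmetric $T\ne\{0\}$. Take the vectors $\bu_i$ of Lemma~\ref{lem-peaks}. A Bernoulli average dominates the norm of each of its terms. So, conditioning on the $\abs{g_i}$,
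\[
\EE h_T\Bigl(\sum_{i=1}^{N_0}g_i\bu_i\Bigr)\ge\frac14\EE\max_{i\le N_0}\abs{g_i}\ge c\sqrt{\log M(T)}.
\]
The images of the $\bu_i$ in $E$ therefore show that $\beta(E)\ge c\sqrt{\log M(T)}$. Now use (\ref{eqn-main}) with $M=M(T)$. \qed

\paragraph*{Proof of Theorem~\ref{thm-peaks}}
By (\ref{eqn-main}), $M(T)\ge\exp(cr^2/K^8)$. Take $\bL\bt=(\ip{\bu_i}{\bt}/8)_{i\in S}$, with $\bu_i$ and $S$ from Lemma~\ref{lem-peaks}. \qed

\section{Constructing the coupling}\label{sec-coupling}

This section proves Lemma~\ref{lem-coupling}. Set
\[
\tau=\frac1{24K^2},\qquad s=\lceil2\log_2(24K)\rceil\le11K.
\]

\textbf{Part 1:}
We first reduce to a single weighted trace. Consider all joint laws of $(\ba,\bg,\bG)$ in which $\ba$ and $\bg$ have the required marginals, $\bG$ is symmetric with $\norm{\bG}\le55K^2$, and (\ref{eqn-stein}) holds. Mixtures of such laws have the same properties. So the possible values of $\EE\bG$ form a bounded convex set $\mathcal K$.

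We will show that, for each $\brho\succeq0$ with $\Tr\brho=1$, one of these laws satisfies
\begin{equation}\label{eqn-goal}
\EE\Tr(\brho\bG)\ge\sqrt\tau/2.
\end{equation}
By the minimax theorem, the closure of $\mathcal K$ then contains a matrix whose smallest eigenvalue is at least $\sqrt\tau/2$. Since $\sqrt\tau/2>1/(10K)$, the lemma follows.

Fix $\brho$. After an orthogonal change of coordinates, it is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_n$. Let $J=\lceil\log_2n\rceil$, and split the coordinates into the blocks $I_0=\{1\}$ and
\[
I_j=\{i\le n:\ 2^{j-1}<i\le2^j\}\quad(1\le j\le J).
\]
Let $\bPi_j$ be the coordinate projection onto $I_j$, and let $\Lambda_j=\max_{i\in I_j}\lambda_i$. For $j\ge2$, the block $I_{j-1}$ has $2^{j-2}$ elements, so $2^j\Lambda_j\le4\Tr(\brho\bPi_{j-1})$. Therefore
\begin{equation}\label{eqn-dyadic}
\sum_{j=0}^J2^j\Lambda_j\le3\lambda_1+4(1-\lambda_1)\le4.
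\end{equation}

\textbf{Part 2:}
We observe the blocks of $\ba$ through Gaussian noise, one after another, each for time $\tau$. Let $\Delta_j=[j\tau,(j+1)\tau)$ and $t_*=(J+1)\tau$, and put $\bPi(t)=\bPi_j$ for $t\in\Delta_j$. Let $\bB_t$ and $\bB_t'$ be standard Brownian motions in $\RR^n$, independent of each other and of $\ba$. Define
\[
\bxi_t=\int_0^t\bPi(u)\ba\,du+\bB_t.
\]
Let $(\calF_t)$ be the filtration generated by $\bxi$ and $\bB'$. Let $\nu$ be the law of $\ba$, and let $\nu_t$ be its conditional law given $\calF_t$, with mean $\bb_t$ and covariance $\bA_t$. The process $\bB'$ has no effect on $\nu_t$.

We use the standard filtering equations \cite{FKK}, which are also those of stochastic localization \cite{Eldan}. With
\[
\bW_t=\bxi_t-\int_0^t\bPi(u)\bb_u\,du,
\]
the pair $(\bW,\bB')$ is an $(\calF_t)$-Brownian motion in $\RR^{2n}$, and
\begin{equation}\label{eqn-filter}
\bb_t=\int_0^t\bA_u\bPi(u)\,d\bW_u.
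\end{equation}
This is a square-integrable martingale, since $\EE\norm{\bA_t}_F^2\le\EE\norm{\ba}_2^4$.

We now use subgaussianity, for the only time in this proof. Let $D(\cdot\|\cdot)$ denote relative entropy. The entropy variational inequality and (\ref{eqn-subg}) give
\[
\ip{\btheta}{\bb_t}\le D(\nu_t\|\nu)+K^2\norm{\btheta}_2^2/2\quad\text{for all }\btheta,
\]
and hence $\norm{\bb_t}_2^2\le2K^2D(\nu_t\|\nu)$. The mean of $D(\nu_t\|\nu)$ is the mutual information between $\ba$ and $(\bxi_u)_{u\le t}$. This is at most the mean relative entropy of the law of that path given $\ba$, with respect to Wiener measure. By the Cameron--Martin formula and isotropy, the latter equals $\frac12\int_0^t\Tr\bPi(u)\,du$. Thus
\begin{equation}\label{eqn-mean}
\EE\norm{\bb_t}_2^2\le K^2\tau2^j\quad\text{for }t\le(j+1)\tau.
\end{equation}
By (\ref{eqn-filter}) and the It\^o isometry, it follows that
\begin{equation}\label{eqn-HS}
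\EE\int_{\Delta_j}\norm{\bA_t\bPi_j}_F^2\,dt\le K^2\tau2^j.
\end{equation}
Note that these bounds involve all coordinates of $\bb_t$, including the blocks that have not been observed yet.

\textbf{Part 3:}
Next we discard the bad directions. We define projections $\bP_t\preceq\bPi_j$ for $t\in\Delta_j$, and matrices
\[
\bH_j=\int_{\Delta_j}\bA_t\bP_t\,dt,
\]
by induction on $j$. Let $V_j$ be the sum of the ranges of the $\bH_i$ with $i\le j-s$, with $V_j=\{0\}$ if $j<s$. This subspace is known at time $j\tau$. Since $\bH_i=\bH_i\bPi_i$ has rank at most $\abs{I_i}$, we have $\dim V_j\le2^{j-s}$.

For $t\in\Delta_j$, regard $\bPi_j\bA_t^2\bPi_j$ as an operator on the range of $\bPi_j$. Let $F_t$ be the span of its eigenvectors with eigenvalue at most $\tau^{-2}$. Let $\bP_t$ be the orthogonal projection onto
\[
\{\bv\in F_t:\ \bA_t\bv\perp V_j\}.
\]
This is a Borel function of $\bA_t$ and of the earlier $\bH_i$, so it is progressively measurable. The discarded part $\bQ_t=\bPi_j-\bP_t$ satisfies
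\begin{equation}\label{eqn-rank}
\rank\bQ_t\le\tau^2\norm{\bA_t\bPi_j}_F^2+2^{j-s}.
\end{equation}

By construction $\norm{\bA_t\bP_t}\le1/\tau$, so $\norm{\bH_j}\le1$. Also, the range of $\bH_j$ is orthogonal to $V_j$. Thus, when $j$ runs through one residue class modulo $s$, the $\bH_j$ have mutually orthogonal ranges, and
\[
\Bigl\|\sum_j\bH_j\bv\Bigr\|_2^2=\sum_j\norm{\bH_j\bPi_j\bv}_2^2\le\norm{\bv}_2^2.
\]
There are $s$ classes, so $\bH=\sum_{j=0}^J\bH_j$ has $\norm{\bH}\le s$. We set
\[
\bG=\frac{\bH+\bH^T}{2\sqrt\tau}.
\]
Then $\norm{\bG}\le s/\sqrt\tau\le55K^2$.

\textbf{Part 4:}
We build the Gaussian vector by using fresh noise in the discarded directions. Let
\[
\bU_t=\int_0^t\bP_u\,d\bW_u+\int_0^t\bQ_u\,d\bB_u',\qquad\bg=\frac{\bU_{t_*}}{\sqrt\tau}.
\]
The martingale $\bU$ has the deterministic quadratic variation $\int_0^t\bPi(u)\,du$. By L\'evy's characterization, $\bU_{t_*}-\bU_t$ is Gaussian and independent of $\calF_t$. In particular, $\bg$ is standard Gaussian.

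Let $f$ be a test function. Then $\EE[\nabla f(\bg)\mid\calF_t]$ is a smooth function of $\bU_t$, and It\^o's formula gives
\[
\nabla f(\bg)=\EE\nabla f(\bg)+\frac1{\sqrt\tau}\int_0^{t_*}\bR_t\,d\bU_t,
\]
where $\bR_t=\EE[\nabla^2f(\bg)\mid\calF_t]$. Since $\bg$ is $\calF_{t_*}$-measurable, (\ref{eqn-filter}) and the It\^o isometry yield
\begin{align*}
\EE\ip{\ba}{\nabla f(\bg)}&=\EE\ip{\bb_{t_*}}{\nabla f(\bg)}\\
&=\frac1{\sqrt\tau}\EE\int_0^{t_*}\ip{\bA_t\bPi(t)}{\bR_t\bP_t}\,dt\\
&=\frac1{\sqrt\tau}\EE\int_0^{t_*}\ip{\bA_t\bP_t}{\bR_t}\,dt\\
&=\frac1{\sqrt\tau}\EE\ip{\bH}{\nabla^2f(\bg)}.
\end{align*}
The last step uses that $\bA_t\bP_t$ is $\calF_t$-measurable. The Hessian is symmetric, so this is (\ref{eqn-stein}).

\textbf{Part 5:}
It remains to check (\ref{eqn-goal}). For $t\in\Delta_j$, write
\[
\Tr(\brho\bA_t\bP_t)=\Tr(\brho\bA_t\bPi_j)-\Tr(\brho\bA_t\bQ_t).
\]
Isotropy gives $\EE\bA_t=\bI-\EE\bb_t\bb_t^T$. As $\brho$ commutes with $\bPi_j$, equation (\ref{eqn-mean}) implies
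\begin{equation}\label{eqn-first}
\EE\Tr(\brho\bA_t\bPi_j)\ge\Tr(\brho\bPi_j)-\Lambda_jK^2\tau2^j.
\end{equation}
For the second term we use $\bQ_t=\bPi_j\bQ_t\bPi_j$ and (\ref{eqn-rank}):
\begin{align*}
\abs{\Tr(\brho\bA_t\bQ_t)}&=\abs{\Tr(\bQ_t\brho\,\bA_t\bPi_j)}\\
&\le\Lambda_j\sqrt{\rank\bQ_t}\,\norm{\bA_t\bPi_j}_F\\
&\le\Lambda_j\tau\norm{\bA_t\bPi_j}_F^2+\Lambda_j2^{\frac{j-s}2}\norm{\bA_t\bPi_j}_F.
\end{align*}
By (\ref{eqn-HS}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqn-second}
\EE\int_{\Delta_j}\abs{\Tr(\brho\bA_t\bQ_t)}\,dt\le\tau2^j\Lambda_j\bigl(K^2\tau+K2^{-s/2}\bigr).
\end{equation}
Integrate (\ref{eqn-first}) over $\Delta_j$, subtract (\ref{eqn-second}), and sum over $j$ using (\ref{eqn-dyadic}). This gives
\[
\EE\Tr(\brho\bH)\ge\tau\bigl(1-8K^2\tau-4K2^{-s/2}\bigr)\ge\tau\bigl(1-\tfrac13-\tfrac16\bigr)=\frac\tau2.
\]
Since $\Tr(\brho\bG)=\Tr(\brho\bH)/\sqrt\tau$, we obtain (\ref{eqn-goal}). $\square$

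\section{Rare subspaces and peaks}\label{sec-rare}

\subsection{Proof of Lemma~\ref{lem-admissible}}

Every projection satisfies $\Phi(\bP)\le\ell(T)\Tr\bP$, since $\Phi(0)=0$ and $\Phi(\bP)\le\Phi(\bI)$. Hence
\begin{equation}\label{eqn-trivial}
\omega(\delta)\le n\delta\,\ell(T).
\end{equation}
As $n^{1-2j}\le2^{-j}$, the number $n$ is admissible.

Now let $T=-T\ne\{0\}$ and $M=M(T)$. By (\ref{eqn-trivial}), the quantity
\[
B=\sup_{j\ge1}2^j\omega(M^{-2j})
\]
is finite. We will bound $B$ in terms of itself.

Apply (\ref{eqn-doubling}) to $M$ independent copies of a symmetric random vector. It shows that summing the copies at least doubles the expected value of $h_T$. By iteration, summing $M^j$ copies multiplies it by at least $2^j$.

Fix $j\ge1$ and a random projection $\bP$ with $\EE\bP\preceq M^{-2j}\bI$. Let $\bR$ be the sum of $M^j$ independent copies $\bP_i$ of $\bP$, and let the $\bg_i$ be independent standard Gaussian vectors, independent of the $\bP_i$. Given the $\bP_i$, the sum $\sum_i\bP_i\bg_i$ is Gaussian with covariance $\bR$. The previous paragraph therefore gives
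\begin{equation}\label{eqn-amplify}
2^j\EE\Phi(\bP)\le\EE\Phi(\bR).
\end{equation}

Apply Lemma~\ref{lem-bennett} with $N=M^j$, $\alpha=v=M^{-2j}$ and $\lambda=j\log M$. It yields $\EE e^{\lambda\bR}\preceq e\bI$. So for every integer $l\ge1$,
\[
\EE\One[\bR>4l]\preceq eM^{-4jl}\bI\preceq M^{-2l}\bI.
\]
Checking on each eigenvalue, we also have
\[
\bR\preceq16\bI+4\sum_{l\ge4}\One[\bR>4l].
\]
By (\ref{eqn-Phi}), it follows that
\[
\EE\Phi(\bR)\le4\ell(T)+2\sum_{l\ge4}2^{-l}B=4\ell(T)+B/4.
\]
Combine this with (\ref{eqn-amplify}) and take the supremum over $\bP$ and $j$. We get $B\le4\ell(T)+B/4$, so $B\le6\ell(T)$. $\square$

\subsection{Proof of Lemma~\ref{lem-peaks}}

By minimality, (\ref{eqn-doubling}) fails for some family of $M(T)-1$ vectors. Scale them so that $\EE h_T(\sum_i\eps_i\bu_i)=1$. Then each $h_T(\bu_i)$ is at most $1$, and their average exceeds $1/2$. So at least a third of them are at least $1/4$. Keep these $N_0\ge(M(T)-1)/3\ge M(T)/6$ vectors. Deleting terms cannot increase a Bernoulli average, which proves the first claim.

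If $N_0\le64$, any single index serves as $S$. Otherwise, let $\delta_i\in\{0,1\}$ be independent with mean $N_0^{-1/2}$, and let $S=\{i:\delta_i=1\}$. For $\bt\in T$, Khintchine's inequality gives $\sum_i\ip{\bu_i}{\bt}^2\le2$, and hence $\sum_i\abs{\ip{\bu_i}{\bt}}\le\sqrt{2N_0}$. By symmetrization and the contraction principle \cite{LT},
\begin{align*}
\EE\sup_{\bt\in T}\sum_i\delta_i\abs{\ip{\bu_i}{\bt}}
&\le\sqrt2+2\EE\sup_{\bt\in T}\sum_i\eps_i\delta_i\abs{\ip{\bu_i}{\bt}}\\
&\le\sqrt2+2\EE h_T\Bigl(\sum_i\eps_i\bu_i\Bigr)<4.
\end{align*}
So the supremum exceeds $8$ with probability less than $1/2$. By Chebyshev's inequality, $\abs S<\sqrt{N_0}/2$ with probability at most $4/\sqrt{N_0}<1/2$. Some $S$ avoids both events. $\square$

\section{Discussion}\label{sec-discuss}

We have seen that, for fixed $K$, dependence among the entries of an isotropic subgaussian vector does not enlarge the worst-case gap to Gaussian behavior, as measured by expected suprema. The peaky signals of \cite{KL} already give the largest possible gap, and on symmetric sets a large gap forces a linear image with many peaks.

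We have not determined the right dependence on $K$. By Remark~\ref{rem-blocks}, the best power of $K$ in (\ref{eqn-converse}) lies between $1$ and $4$. Also, the proof of Theorem~\ref{thm-list} tolerates a noise level of only $\exp(-O(K^6/\eps^4))$, and its oversampling factor $\kappa_0$ is correspondingly large. The covering argument uses only the approximate inequality $\abs{\ip{\ba}{\bz}}\le\abs{\ip{\ba}{\bx}}$. Using the approximate equality might lead to polynomial dependence on $1/\eps$.

Finally, for independent entries, flatness makes $\ip{\ba}{\bx}$ close to Gaussian in distribution, which is more precise than a comparison up to constants. It would be interesting to know whether every isotropic subgaussian vector admits polynomially many directions such that $\ip{\ba}{\bx}$ is close to a mixture of centered Gaussians for each unit vector $\bx$ that is nearly orthogonal to all of them.

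\appendices

\section{An exponential moment bound for random matrices}

The usual matrix Bennett inequality \cite{Tropp} bounds the trace of an exponential moment, and so carries a factor of $n$. We need a bound in the semidefinite order. The proof estimates each word separately, in the spirit of \cite{HT,Buchholz}.

\begin{lemma}\label{lem-bennett}
Let $\bY_1,\ldots,\bY_N$ be independent symmetric random matrices with $\norm{\bY_i}\le1$, $\norm{\EE\bY_i}\le\alpha$ and $\norm{\EE\bY_i^2}\le v$. Then, for $\lambda\ge0$,
\[
\EE e^{\lambda\sum_i\bY_i}\preceq\exp\bigl(N\alpha\lambda+Nv(e^\lambda-1-\lambda)\bigr)\bI.
\]
\end{lemma}

\begin{proof}
Realize the $\bY_i$ on a product space $\Omega$, and let them act by multiplication on $L_2(\Omega;\RR^n)$. Let $\iota$ embed $\RR^n$ as the constant functions. Then
\[
\EE[\bY_{i_1}\cdots\bY_{i_p}]=\iota^*\bY_{i_1}\cdots\bY_{i_p}\iota.
\]
Let $E_i$ be the orthogonal projection that averages over the $i$-th factor of $\Omega$. It satisfies $E_i\iota=\iota$, and it commutes with $E_j$ and $\bY_j$ for $j\ne i$. So, without changing the product, we may insert $E_i$ just before the first occurrence of $\bY_i$ and just after the last one, for every $i$ that occurs. We have
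\[
\norm{E_i\bY_iE_i}\le\alpha,\qquad\norm{E_i\bY_i}^2=\norm{\bY_iE_i}^2=\norm{E_i\bY_i^2E_i}\le v.
\]
Put $\gamma_0=1$, $\gamma_1=\alpha$, and $\gamma_r=v$ for $r\ge2$. If each index $i$ occurs $r_i$ times, it follows that
\[
\norm{\EE[\bY_{i_1}\cdots\bY_{i_p}]}\le\prod_{i=1}^N\gamma_{r_i}.
\]
Expanding the exponential and summing over all words gives
\begin{align*}
\bigl\|\EE e^{\lambda\sum_i\bY_i}\bigr\|&\le\Bigl(\sum_{r\ge0}\frac{\gamma_r\lambda^r}{r!}\Bigr)^N\\
&=\bigl(1+\alpha\lambda+v(e^\lambda-1-\lambda)\bigr)^N,
\end{align*}
which implies the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CL} E.~J. Cand\`es and X.~Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.}, vol.~14, 2014.

\bibitem{EM} Y.~C. Eldar and S.~Mendelson, ``Phase retrieval: Stability and recovery guarantees,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~36, 2014.

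\bibitem{KL} F.~Krahmer and Y.-K. Liu, ``Phase retrieval without small-ball probability assumptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1604.07281.

\bibitem{KS} F.~Krahmer and D.~St\"oger, ``Complex phase retrieval from subgaussian measurements,'' \emph{J. Fourier Anal. Appl.}, vol.~26, 2020.

\bibitem{McRae} A.~D. McRae, ``Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization,'' \emph{IEEE Trans. Inf. Theory}, 2026; arXiv:2505.02636.

\bibitem{ADRT} P.~Abdalla, J.~de Dios Pont, J.~P.~G. Ramos, and M.~A. Taylor, ``Stable phase retrieval for spans of independent random variables,'' arXiv:2607.06693.

\bibitem{Tal87} M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Math.}, vol.~159, 1987.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{MP} B.~Maurey and G.~Pisier, ``S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach,'' \emph{Studia Math.}, vol.~58, 1976.

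\bibitem{Pis16} G.~Pisier, ``Subgaussian sequences in probability and Fourier analysis,'' \emph{Grad. J. Math.}, vol.~1, 2016.

\bibitem{BL} J.~Bourgain and M.~Lewko, ``Sidonicity and variants of Kaczmarz's problem,'' \emph{Ann. Inst. Fourier}, vol.~67, 2017.

\bibitem{Pis17} G.~Pisier, ``On uniformly bounded orthonormal Sidon systems,'' \emph{Math. Res. Lett.}, vol.~24, 2017.

\bibitem{Pis89} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge Univ. Press, 1989.

\bibitem{EL} R.~Eldan and J.~Lehec, ``Bounding the norm of a log-concave vector via thin-shell estimates,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2014.

\bibitem{BK} P.~Bizeul and B.~Klartag, ``Distances between non-symmetric convex bodies: Optimal bounds up to polylog factors,'' preprint, 2025.

\bibitem{Harge} ``A quantitative reverse Harg\'e inequality and applications in convex geometry,'' arXiv:2612.43060.

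\bibitem{Eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{NP} I.~Nourdin and G.~Peccati, ``Stein's method on Wiener chaos,'' \emph{Probab. Theory Related Fields}, vol.~145, 2009.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai, ``The CLT in high dimensions: Quantitative bounds via martingale embedding,'' \emph{Ann. Probab.}, vol.~48, 2020.

\bibitem{AM} N.~Alon and V.~D. Milman, ``Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces,'' \emph{Israel J. Math.}, vol.~45, 1983.

\bibitem{Tal95} M.~Talagrand, ``Embedding of $\ell_k^\infty$ and a theorem of Alon and Milman,'' in \emph{Geometric Aspects of Functional Analysis}. Birkh\"auser, 1995.

\bibitem{FKK} M.~Fujisaki, G.~Kallianpur, and H.~Kunita, ``Stochastic differential equations for the non linear filtering problem,'' \emph{Osaka J. Math.}, vol.~9, 1972.

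\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, ``Random matrices and $K$-theory for exact $C^*$-algebras,'' \emph{Doc. Math.}, vol.~4, 1999.

\bibitem{Buchholz} A.~Buchholz, ``Operator Khintchine inequality in non-commutative probability,'' \emph{Math. Ann.}, vol.~319, 2001.

\end{thebibliography}

\end{document}
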